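# Insured Newton Steps for Sequential Testing by Betting: Matching Every Mixture with Constant Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In testing by betting, the null hypothesis is rejected when a bettor's wealth reaches $1/\alpha$. The sharpest guarantees on the rejection time belong to mixtures of constant bets, whose memory grows with the sample. Chen and Wang gave a closed-form rule with constant memory. They bounded its expected rejection time up to a constant factor, under a linear growth condition on its gradients. We show that constant memory loses almost nothing. For every prior and every $\varepsilon>0$, a deterministic bettor with a fixed number of real registers and a bounded number of operations per round holds at least $1-\varepsilon$ times the mixture's wealth, at all times and on all sequences. A general prior is accessed through a few explicit integrals. For Beta and Robbins-type priors, the updates are in closed form. As a consequence, one closed-form bettor has an expected rejection time with the optimal coefficients on $\ln(1/\alpha)$, on $\ln\ln(1/\alpha)$, and on the iterated logarithm near the null, with no growth or moment condition. The construction insures Newton steps with two constant bets, which pay for a restart before the Gaussian approximation fails.

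## 1 Introduction

A sequential test reads observations one at a time and may reject the null hypothesis whenever the evidence suffices. A test that monitors a stream indefinitely should also keep its memory and its work per observation bounded. This paper asks how much rejection time that requirement costs.

We consider the two tasks studied by Chen and Wang [CW25], with observations $x_t,y_t\in[0,1]$.

> **Difference-in-means testing:** $\mathcal H_0:\mu_x=\mu_y$ versus $\mathcal H_1:\mu_x\ne\mu_y$. Here $g_t=x_t-y_t$ and $\mathcal K=[-1,1]$.
>
> **One-sided testing:** $\mathcal H_0:\mu_x\le\mu_0$ versus $\mathcal H_1:\mu_x>\mu_0$. Here $g_t=\mu_0-x_t$ and $\mathcal K=[0,1]$.

A bettor starts from $W_0=1$, picks $\theta_t\in\mathcal K$ before seeing $g_t$, and obtains $W_t=W_{t-1}(1-\theta_tg_t)$. The test rejects at $\tau_\alpha=\inf\{t:W_t\ge1/\alpha\}$. Under an i.i.d. alternative, let $\theta_*$ maximize $\mathbb E\ln(1-\theta g)$ over $\mathcal K$, and let $\omega_*>0$ be the maximum.

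Chen and Wang choose the bets by Follow-the-Regularized-Leader with a barrier (FTRL+Barrier). Their main theorem [CW25, Theorem 2] states that

$$\mathbb E[\tau_\alpha]\lesssim\frac{t_0+\ln(1/\alpha)}{\omega_*}+\frac{\sigma^2}{\omega_*^2}.\tag{1}$$

It assumes that $\ln(1-\theta_*g)$ is bounded, with sub-Gaussian parameter $\sigma$, and that the algorithm's cumulative gradient grows linearly from time $t_0$ on.

Stronger results are known for the mixture, or universal portfolio, with prior $\nu$:

$$M_t^\nu=\int\prod_{s\le t}(1-ug_s)\,\nu(du).$$

For suitable priors, Orabona [Ora26] proves that $\omega_*\mathbb E[\tau_\alpha]$ is asymptotic to $\ln(1/\alpha)+\ln\max\{1,\ln(1/|\theta_*|)\}$ as $\alpha\to0$, uniformly over alternatives. However, the mixture carries a polynomial of degree $t$. *Can a bettor with constant memory and constant work per round reject as early as a mixture?*

We show that it can, up to an arbitrarily small change of level. Theorem 1 gives, for every prior $\nu$ and every $\varepsilon>0$, such a bettor with

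$$W_t\ge(1-\varepsilon)M_t^\nu\qquad\text{for all }t\text{ and all sequences}.$$

Theorem 2 applies this to one prior. For the two tasks above, it gives a closed-form bettor such that, for every $\alpha\in(0,1)$ and every i.i.d. alternative,

$$\mathbb E[\tau_\alpha]\le\frac{B_\alpha+\frac12\ln(2B_\alpha)+\ln2}{\omega_*},\qquad B_\alpha=\ln\frac1\alpha+\ln\Lambda+2\ln\ln\Lambda+5,$$

where $\Lambda=e+\ln(2/|\theta_*|)$. We also show that the growth condition behind (1) forces $|\theta_*|=1$. In that case our bound improves to $\ln(16/\alpha)/\omega_*$.

The cost per round does not depend on $t$, $\alpha$ or the data. The constant supplied by our proof is very large, and we make no claim about practical running time.

## 2 Preliminaries

### 2.1 Definition: Level-$\alpha$ tests by betting

We work slightly more generally. Let $g_t\in[\underline g,\overline g]$ with $\underline g<0<\overline g$. The bets that keep the wealth nonnegative form the interval $\mathcal D=[1/\underline g,1/\overline g]$. The decision space is a nondegenerate compact interval $\mathcal K\subseteq\mathcal D$ containing $0$, such that under the null $\theta\,\mathbb E[g_t\mid\mathcal F_{t-1}]\ge0$ for all $\theta\in\mathcal K$.

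Both tasks above fit with $\mathcal D=[-1,1]$. So do one-sided and two-sided tests of a bounded mean over their full ranges of bets, with $\mathcal D=[-1/(1-\mu_0),1/\mu_0]$.

A test has *level $\alpha$* if it ever rejects with probability at most $\alpha$ under each null. It has *power one* if it rejects almost surely under each alternative. Predictable bets in $\mathcal K$ make the wealth a nonnegative supermartingale under the null, so Ville's inequality [Vil39] gives level $\alpha$.

### 2.2 Definition: Lightweight bettors and regular priors

A bettor is *lightweight* if it is a deterministic program with finitely many real registers and built-in constants, and each round takes a bounded number of operations. The operations are $+,-,\times,\div,\sqrt{\cdot},\exp,\ln$ and comparisons.

An arbitrary prior has to be supplied to the program in some way. A bettor is *lightweight with queries* if it may also evaluate, as one operation,

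$$\int_I|u-c|^ze^{au+bu^2}\,\nu(du)$$

for an interval $I$ and reals $a,b,c,z$ for which the integral is finite. A query has no access to past observations.

The usual priors need no queries. A *gauge* is a positive continuous function $w$ on some $(0,\rho_0]$, given in closed form, such that $w$ is nondecreasing, $w(x)x^{-1/4}$ is nonincreasing, and

$$\Omega(\rho):=\int_0^\rho\frac{w(x)}x\,dx<\infty.$$

A prior is *regular* if it consists of finitely many atoms and a density $p$ with the following property. There are a gauge $w$ and a finite set $\mathcal S$, containing the endpoints of $\mathcal D$, such that $p$ is continuous on $\mathcal D\setminus\mathcal S$ and

$$p(u)\le w(|u-\zeta|)/|u-\zeta|\quad\text{near each }\zeta\in\mathcal S.$$

All Beta priors are regular. So are the Robbins-type priors of [OJ24], [AR26] and [Ora26, Corollary 7].

### 2.3 Covering a mixture by betting

A *round* is an affine function $f_t$ that is nonnegative on $\mathcal D$ and not identically zero. In testing, $f_t(u)=1-ug_t$. A bet $\theta$ multiplies the wealth by $f_t(\theta)$. We write $F_t=\prod_{s\le t}f_s$, which is log-concave. Until the proof of Theorem 1, bets may lie anywhere in $\mathcal D$.

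Let $\mu$ be a finite measure on $\mathcal D$, with mass $|\mu|$. A bettor *covers* $\mu$ if $W_t\ge\int F_t\,d\mu$ for all $t\ge0$ and all sequences of rounds. Let $\operatorname{price}(\mu)$ be the infimum of the initial capital over lightweight bettors that cover $\mu$. Define $\operatorname{price}_q(\mu)$ in the same way with queries allowed.

Since $f_t$ is affine, finitely many accounts can be run as one bettor, who plays the wealth-weighted average of their bets. Money may be moved between accounts after any round. Both prices are therefore monotone, homogeneous and subadditive. An atom is covered by a constant bet at a price equal to its mass. Covering is unaffected by affine changes of $u$ and by multiplying any $f_t$ by a positive number.

### 2.4 Related works on mixtures and Online Portfolio Selection

Mixture tests go back to Robbins [Rob70], and their higher-order optimality in exponential families is studied in [Pol78, FT12]. Universal portfolios are due to Cover [Cov91]. For two assets, the Beta$(1/2,1/2)$ prior has regret at most $\frac12\ln(T+1)+\ln2$ [CO96]. First-order optimal rejection times at a fixed alternative are proved in [WSSJ25, ARR25]. Orabona [Ora26] makes these uniform and evaluates the mixture in nearly linear total time, with memory that grows with the sample.

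Ryu and Bhatt [RB24] compute a lower bound on the mixture at constant cost per round, using a polynomial bound on the logarithm. The closest constant-cost guarantee that we know is due to Jouanne, Santoni and Scullin [JSS26]. They obtain regret $O(d\ln T)$ for $d$ assets. For $d=2$ their bound is $409\ln T+O(1)$, which guarantees the mixture's wealth only up to a power of $T$. Theorem 1 replaces that factor by $1-\varepsilon$.

Several of our tools have precedents. Restarting when the learner is ahead of every comparator is used in [LWZ18, ZAK22, JSS26]. The reading of the Online Newton Step [HAK07] as a Gaussian mixture appears in [HEK18]. Betting potentials based on the heat equation appear in [ZCP22]. Our reduction from $\mathcal D$ to $\mathcal K$ adapts a device of Cutkosky [Cut20].

## 3 Main results: Insured Newton Steps for Testing by Betting

We will show that every prior has price one. We treat in turn the interior of $\mathcal D$, the singular points of a density, and the endpoints of $\mathcal D$. The letter $C$ denotes absolute constants.

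### 3.1 Newton+Insurance for Testing by Betting

Choose coordinates with $[-2,2]\subseteq\mathcal D$, and normalize $f_t(0)=1$. Then $f_t\le2$ and $|f_t'|/f_t\le1$ on $[-1,1]$. Let $H$ exceed a sufficiently large absolute constant, and put

$$H_k=32^kH,\qquad r_k=H_k^{-2/5}=4^{-k}r_0,\qquad J=[-r_0/2,r_0/2].$$

While the Newton iterate stays within shrinking distances $r_k$ of its anchors, two numbers describe $F_t$ accurately near its maximum. If the iterate moves farther, it crosses one of two constant bets. That bet has then earned enough for the bettor to forget the past.

> **Algorithm 1: Newton+Insurance, given a base bettor**
>
> 1. Start a *run*. Set $\xi_0=m_0=0$, $h_0=H$ and $k=t_0=0$. Give the fraction $1/H$ of the wealth to an insurance account, and the rest to a fresh copy of the base bettor.
> 2. At time $t_k$, pool the insurance. Put the fraction $1/H_k$ of it on each of the constant bets $m_k\pm r_k$. The remainder bets $\xi_{t-1}$ in round $t$.
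> 3. After round $t$, set $b_t=f_t'/f_t(\xi_{t-1})$, $\ h_t=h_{t-1}+b_t^2$ and $\xi_t=\xi_{t-1}+b_t/h_t$.
> 4. If $|\xi_t-m_k|\ge r_k$, the run *escapes*. Pool all wealth, reset the clock and return to step 1.
> 5. Otherwise, if $h_t\ge H_{k+1}$, set $t_{k+1}=t$ and $m_{k+1}=\xi_t$, and increase $k$.

Consider one run, with escape time $T\le\infty$. Stage $k$ consists of the rounds $t_k<t\le t_{k+1}$ and the times $t_k\le t\le t_{k+1}$. The last stage, if there is one, ends at $T$.

Let $I_k=[m_k-4r_k,m_k+4r_k]$. Since $|m_{k+1}-m_k|<r_k$, we have $I_{k+1}\subset I_k\subset[-1,1]$. In a round $t$ of stage $k$ we have $|\xi_{t-1}-m_k|<r_k$, so $|b_t|\le1$. Hence, at all times of stage $k$,

$$H_k\le h_t\le33H_k,\qquad|\xi_t-m_k|\le2r_k.\tag{2}$$

Let $N_t=\prod_{s\le t}f_s(\xi_{s-1})$ be the wealth of the Newton bets, and set

$$P_t=N_t\sqrt{h_t/H},\qquad G_t(u)=e^{-Hu^2/2}F_t(u),\qquad\tilde G_t(u)=P_te^{-h_t(u-\xi_t)^2/2}.$$

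**Lemma 1.** *There are numbers $\delta_t\ge0$ with $\sum_t\delta_t\le\delta:=CH^{-1/5}$ such that the following hold.*

*(a) In a round $t$ of stage $k$, $\ |\ln\tilde G_t-\ln\tilde G_{t-1}-\ln f_t|\le\delta_t$ on $I_k$.*

*(b) At a time $t$ of stage $k$, $\ |\ln G_t-\ln\tilde G_t|\le\delta$ on $I_k$.*

*(c) At a time $t$ of stage $k$, $\ \max\{G_t,\tilde G_t\}\le N_t/H$ on $\mathcal D\setminus I_k$.*

*Proof.* Let $u\in I_k$ and $y=b_t(u-\xi_{t-1})$. Then $|y|\le5r_k|b_t|\le1/2$ and $f_t(u)=f_t(\xi_{t-1})(1+y)$. Completing the square gives

$$\ln\frac{\tilde G_t(u)}{\tilde G_{t-1}(u)}=\ln f_t(\xi_{t-1})+y-\frac{y^2}2+\frac12\left(\ln\frac{h_t}{h_{t-1}}-\frac{b_t^2}{h_t}\right).$$

The last bracket lies between $0$ and $1/h_{t-1}-1/h_t$. Also $|\ln(1+y)-y+y^2/2|\le|y|^3$. So (a) holds with

$$\delta_t=125r_k^3b_t^2+1/h_{t-1}-1/h_t.$$

By (2), the $b_t^2$ of stage $k$ sum to at most $33H_k$. Since $H_kr_k^3=2^{-k}H^{-1/5}$, the bound on $\sum_t\delta_t$ follows.

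Part (b) follows by summation, because $G_0=\tilde G_0$ and the intervals are nested.

Outside $I_k$ and at its endpoints, $|u-\xi_t|\ge2r_k$. There,

$$\tilde G_t(u)\le P_te^{-2H_k^{1/5}}\le e^{-2\delta}N_t/H.$$

At the endpoints, (b) therefore gives $G_t\le e^{-\delta}N_t/H<G_t(\xi_t)$. By log-concavity, $G_t$ does not increase beyond them. This proves (c). ∎

The next lemma shows that a base bettor only has to succeed until the escape.

**Lemma 2.** *Let $\mu$ be supported on $J$. Suppose that a base bettor with capital $c$ has wealth at least $\int F_t\,d\mu$ at all times $t<T$, on every sequence. Then Algorithm 1 covers $\mu$ with capital $c'=c/(1-1/H)$. It adds a bounded number of registers and operations per round.*

*Proof.* We first show that one unit of insurance is worth at least $H\max_JF_T$ at an escape. Suppose the escape occurs in stage $k$. At time $t_k$, the insurance is worth at least

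$$N_{t_k}\prod_{j<k}(1-2/H_j)\ge N_{t_k}/2.$$

The last Newton step has length at most $1/H_k$. Hence one of the points $a=m_k\pm r_k$ satisfies $|a-\xi_T|\le1/H_k$. Lemma 1(b), at times $t_k$ and $T$, gives

$$\frac{F_T(a)}{F_{t_k}(a)}=\frac{G_T(a)}{G_{t_k}(a)}\ge\frac{P_T}{P_{t_k}}\exp\left(\tfrac12H_k^{1/5}-1\right).$$

By (2), $N_{t_k}/P_{t_k}\ge H_k^{-1/2}$. The stake on $a$ is thus worth at least

$$\tfrac12H_k^{-3/2}P_T\exp\left(\tfrac12H_k^{1/5}-1\right).$$

On the other hand, Lemma 1 gives $G_T\le eP_T$ on $\mathcal D$, so

$$\max_JF_T\le P_T\exp\left(\tfrac18H^{1/5}+1\right).$$

For large $H$, the ratio of these two bounds exceeds $H$ for every $k$. This proves the claim.

The insurance receives the fraction $1/H$ of the wealth. So each completed run multiplies the total wealth by at least as much as any constant bet in $J$ would. By induction, at the start $S$ of every run, $W_S\ge c'F_S(u)$ for all $u\in J$, where time is now counted from the beginning. During that run,

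$$W_t\ge\frac{W_S}{c'}\int\frac{F_t}{F_S}\,d\mu\ge\int F_t\,d\mu.\qquad∎$$

**Lemma 3.** *Let $\mu$ be supported on a compact interval $I$ in the interior of $\mathcal D$.*

*(a) With queries to $\mu$, it can be covered with capital $(1+\varepsilon)|\mu|$, at a cost that depends only on $\varepsilon$, $I$ and $\mathcal D$.*

*(b) If $\mu$ has a density $p$ that is continuous on $I$, then $\operatorname{price}(\mu)\le|\mu|$.*

*Proof.* Rescale so that $I$ is at distance at least $3$ from the endpoints of $\mathcal D$.

(a) Partition $I$ into intervals of length at most $2H^{-1/2}$, and cover them separately. We may thus assume that $\mu$ is supported on $[-H^{-1/2},H^{-1/2}]\subset J$. Let $\bar\mu=e^{Hu^2/2}\mu$, so that $|\bar\mu|\le2|\mu|$.

Start with capital $|\mu|=\int\tilde G_0\,d\bar\mu$. In a round $t$ of stage $k$, bet the mean of the normalized measure $\tilde G_{t-1}\mathbf 1_{I_k}\bar\mu$, or bet $0$ if this measure vanishes. This takes two queries. As $f_t$ is affine, the wealth is multiplied by the average of $f_t$ under that measure. By Lemma 1(a), nestedness and induction, the wealth is at least

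$$e^{-\sum_{s\le t}\delta_s}\int_{I_k}\tilde G_t\,d\bar\mu\ge e^{-2\delta}\int_{I_k}F_t\,d\mu.$$

By Lemma 1(c), the integral outside $I_k$ is at most $2|\mu|N_t/H$, and an account that plays the Newton bets pays for it. Lemma 2 now gives a cover with capital $(1+CH^{-1/5})|\mu|$.

(b) Let $\varphi(u)=\sqrt{H/(2\pi)}\,e^{-Hu^2/2}\mathbf 1_J(u)$. Within a run, Lemma 1 gives

$$\int F_t\varphi\,du\le(e^\delta+H^{-1/2})N_t.$$

Take the Newton bets as the base bettor in Lemma 2. Every translate of $\varphi$ centered within distance $1$ of $I$ then has price at most $1+CH^{-1/5}$.

Choose a continuous $q\ge0$, supported within distance $1$ of $I$, with $q>p$ on $I$ and $\int q\le|\mu|+\varepsilon$. As $H\to\infty$, the mass of $\varphi$ tends to $1$ and its support shrinks to $0$. Hence $q*\varphi>p$ on $I$ for large $H$.

The function $\varphi$ is Lipschitz apart from two jumps. So the Riemann sums $\Delta\sum_iq(i\Delta)\varphi(u-i\Delta)$ converge uniformly to $q*\varphi$ as $\Delta\to0$. One of these finite sums dominates $p$ and has total weight at most $|\mu|+2\varepsilon$. Let $H\to\infty$ and $\varepsilon\to0$. ∎

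### 3.2 Matching every mixture

For $\zeta\in\mathcal D$, let $\nu_{\zeta,\rho}$ be the restriction of $\nu$ to $0<|u-\zeta|\le\rho$. The following lemma handles singularities such as that of Robbins's prior at zero. Its proof, in Appendix A, replaces the queries by an explicit potential.

**Lemma 4.** *If $\nu$ is regular and $\zeta\in\mathcal S$ is interior to $\mathcal D$, then $\operatorname{price}(\nu_{\zeta,\rho})\to0$ as $\rho\to0$.*

At an endpoint of $\mathcal D$ the gradients are unbounded, and $F_t$ need not look Gaussian at any scale. Appendix B uses a different envelope there.

**Lemma 5.** *Let $\zeta$ be an endpoint of $\mathcal D$. For every prior and all small $\rho$, $\ \operatorname{price}_q(\nu_{\zeta,\rho})\le C|\nu_{\zeta,\rho}|$. If $\nu$ is regular, then $\operatorname{price}(\nu_{\zeta,\rho})\to0$ as $\rho\to0$.*

> **Theorem 1.** *Let $\nu$ be any probability measure on $\mathcal K$, and let $\varepsilon\in(0,1)$. There is a bettor, lightweight with queries, with $W_0=1$ and bets in $\mathcal K$, such that*
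> $$W_t\ge(1-\varepsilon)M_t^\nu\quad\text{for every }t\text{ and every sequence }g_1,g_2,\dots$$
> *If $\nu$ is regular, no queries are needed. For every $\alpha$, the resulting test has level $\alpha$, and on every sequence it rejects no later than the mixture test at level $(1-\varepsilon)\alpha$.*

*Proof.* Split $\nu$ into its atoms at the endpoints of $\mathcal D$, the two measures $\nu_{\zeta,\rho}$ at these endpoints, and the remainder. Lemmas 3(a) and 5, with $\rho\to0$, give $\operatorname{price}_q(\nu)\le1$.

If $\nu$ is regular, split it instead into its atoms, the measures $\nu_{\zeta,\rho}$ for $\zeta\in\mathcal S$, and finitely many continuous densities on compact interior intervals. Lemmas 3(b), 4 and 5 give $\operatorname{price}(\nu)\le1$.

In either case, scaling to unit capital gives an inner bettor with the required wealth and with bets $\tilde\theta_t\in\mathcal D$. Play the projection $\theta_t$ of $\tilde\theta_t$ onto $\mathcal K$. If $f_t(\theta_t)\ge f_t(\tilde\theta_t)$, pass $f_t$ to the inner bettor. Otherwise pass the constant function $1$. In the second case $f_t$ increases from $\theta_t$ towards $\tilde\theta_t$, so $f_t\le f_t(\theta_t)$ on $\mathcal K$.

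Let $c_t$ be the product of $f_s(\theta_s)$ over the rounds $s\le t$ of the second kind. Let $\tilde W_t$ and $\tilde F_t$ refer to the inner game. Then $F_t\le c_t\tilde F_t$ on $\mathcal K$, and

$$W_t\ge c_t\tilde W_t\ge(1-\varepsilon)\,c_t\int\tilde F_t\,d\nu\ge(1-\varepsilon)M_t^\nu.$$

The last assertion follows from this inequality and Section 2.1. ∎

**Example 1** (Two assets). Take $\mathcal K=\mathcal D$ and the Beta$(1/2,1/2)$ prior. Theorem 1 and [CO96] give a lightweight portfolio algorithm for arbitrary nonnegative returns, with regret at most $\frac12\ln(T+1)+\ln\frac2{1-\varepsilon}$ at every horizon $T$.

**Example 2** (Dependence on $\varepsilon$). Suppose that $|\nu_{\zeta,\rho}|$ is bounded by a positive power of $\rho$, for small $\rho$, at both endpoints. Then we can take $\rho=\varepsilon^{O(1)}$. The rest of $\mathcal D$ splits into $O(\ln(1/\varepsilon))$ intervals, each no longer than its distance to the endpoints. Each needs $O(\sqrt H)$ parallel runs in Lemma 3(a), with $H=O(\varepsilon^{-5})$. The cost with queries is therefore $O(\varepsilon^{-5/2}\ln(1/\varepsilon))$.

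The loss $\varepsilon$ cannot be removed.

**Proposition 1.** *In difference-in-means testing with the uniform prior, no lightweight bettor has $W_0=1$ and $W_t\ge M_t^\nu$ for all times and sequences.*

*Proof.* If $W_{t-1}=M_{t-1}^\nu$, the inequalities for $g_t=\pm1$ force $\theta_t$ to equal the mixture's bet. Hence $W=M^\nu$ always. The state after $t$ rounds then determines $M_{t+n}^\nu/M_t^\nu$ along the continuation $g=-1$, for every $n$. It therefore determines all moments of $F_t\nu/M_t^\nu$. Since $F_t(0)=1$, it determines $F_t$. So the state is injective on $\{-1<g_1<\dots<g_t<1\}$.

A continuous function on an open set either vanishes identically or has constant sign on a smaller open set. Apply this to the program's comparisons in turn. We obtain a nonempty open set on which the state is continuous and injective. This contradicts invariance of domain once $t$ exceeds the number of registers. ∎

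### 3.3 Expected rejection time

We now fix a prior. It combines Robbins's singularity at zero with the arcsine singularity at the endpoints, in the spirit of [OJ24, AR26], and adds atoms. Put

$$\ell(\lambda)=e+\ln(1/\lambda),\qquad w_\star(\lambda)=\frac1{\ell(\lambda)\ln^2\ell(\lambda)},\qquad p_\star(\lambda)=\frac{w_\star(\lambda)}{\lambda\sqrt{1-\lambda}}.$$

We have $\int_0^1w_\star(\lambda)\,d\lambda/\lambda=1$ and $w_\star\le1/e$. Since $1/(\lambda\sqrt{1-\lambda})\le1/\lambda+1/\sqrt{1-\lambda}$, it follows that $\int_0^1p_\star<2$.

For each nonzero endpoint $\zeta$ of $\mathcal K$, use the coordinate $\lambda=\theta/\zeta$. Place the density $p_\star/8$ on $(0,1)$ and an atom of mass $1/4$ at $\lambda=1$. Put the remaining mass at $0$. The resulting prior $\nu_\star$ is regular.

The next lemma is a Laplace estimate that holds uniformly over sequences. Like the argument of [Ora26], it localizes the prior near one bet. It is proved in Appendix C.

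**Lemma 6.** *Let $L(u)=\sum_{s\le t}\ln(1+uy_s)$ with all $y_s\ge-1$. If $\lambda\in(0,1)$ and $A=L(\lambda)\ge4$, then*

$$\int_0^1e^{L(u)}p_\star(u)\,du\ge\frac{4\,w_\star(\lambda/2)}{9e}\cdot\frac{e^A}{\sqrt A}.$$

Let $\lambda_*\in(0,1]$ be $\theta_*$ divided by the endpoint of $\mathcal K$ of the same sign. Let $\kappa$ be the maximum of $\ln(1-\theta g)$ over $\theta\in\mathcal K$ and $g\in[\underline g,\overline g]$. In both tasks of [CW25], $\lambda_*=|\theta_*|$ and $\kappa=\ln2$.

> **Theorem 2.** *There is one lightweight bettor, using no queries, whose test has level $\alpha$ for every $\alpha\in(0,1)$. Under every i.i.d. law with $\omega_*>0$, the test has power one and*
> $$\mathbb E[\tau_\alpha]\le\frac{B_\alpha+\frac12\ln(2B_\alpha)+\kappa}{\omega_*},\tag{3}$$
> *where $B_\alpha=\ln(1/\alpha)+\ln\Lambda+2\ln\ln\Lambda+5$ and $\Lambda=e+\ln(2/\lambda_*)$. If $\lambda_*=1$, then also*
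> $$\mathbb E[\tau_\alpha]\le\frac{\ln(8/\alpha)+\kappa}{\omega_*}.\tag{4}$$

*Proof.* Apply Theorem 1 to $\nu_\star$ with $\varepsilon=1/2$. The process $L_t=\ln F_t(\theta_*)$ is a random walk with increments at most $\kappa$ and mean $\omega_*$. In particular, its increments are integrable. Let $T_A$ be the first time it reaches $A>0$. Optional stopping gives

$$\omega_*\mathbb E[T_A\wedge n]=\mathbb E[L_{T_A\wedge n}]\le A+\kappa.$$

Hence $\mathbb E[T_A]\le(A+\kappa)/\omega_*$.

If $\lambda_*=1$, the atom gives $W_t\ge e^{L_t}/8$. Taking $A=\ln(8/\alpha)$ proves (4), which implies (3).

If $\lambda_*<1$, Lemma 6 shows that whenever $L_t\ge4$,

$$\ln W_t\ge L_t-\tfrac12\ln L_t-\ln\Lambda-2\ln\ln\Lambda-\ln(36e).$$

Here $\ln(36e)<5$. Take $A=B_\alpha+\frac12\ln(2B_\alpha)$. Then $4\le A\le2B_\alpha$, so $x-\frac12\ln x\ge B_\alpha$ for all $x\ge A$. Thus $\tau_\alpha\le T_A$, which proves (3). A finite expectation implies power one. ∎

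To compare with (1), write $\ell_t(\theta)=-\ln(1-\theta g_t)$. Let $S_t=\sum_{s\le t}\ell_s'(\theta_s)$ along the iterates of FTRL+Barrier, with step size $\eta\le1/4$. The growth condition of [CW25] asks that $|S_t|\ge ct$ for some $c>0$ and all large $t$.

**Proposition 2.** *In either task, if the growth condition holds with positive probability under an i.i.d. alternative, then $|\theta_*|=1$.*

*Proof.* The iterate $\theta=\theta_{t+1}$ solves $\frac1{1-\theta}-\frac1{1+\theta}=-\eta S_t$ in the first task, and $\frac1{1-\theta}-\frac1\theta=-\eta S_t$ in the second. In both,

$$|S_{t+1}-S_t|\le\frac1{1-|\theta|}\le\frac{|S_t|}4+2.$$

Under the growth condition, $S_t$ therefore has constant sign eventually.

If $S_t\le-ct$ eventually, then $\theta_t\to1$. For each rational $u$ interior to $\mathcal K$, convexity gives $\ell_t'(u)\le\ell_t'(\theta_t)$ for large $t$. The strong law of large numbers yields $\mathbb E\,\ell_1'(u)\le-c$. The expected log-growth is thus increasing, and $\theta_*=1$.

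For the other sign, the same argument makes $\theta_*$ the left endpoint of $\mathcal K$. This endpoint cannot be $0$, because $\omega_*>0$. ∎

So (4) applies whenever (1) does. It has leading constant one and contains neither $t_0$ nor $\sigma^2/\omega_*^2$. The bound (3) covers all remaining alternatives. It also replaces the factor $1+o(1)$ in the upper bound of [Ora26] by an explicit logarithmic remainder.

Known lower bounds show that the leading coefficients in (3) cannot be improved, even with unlimited computation. For two-sided testing of a bounded mean, every level-$\alpha$ test has $\omega_*\mathbb E[\tau]\ge\ln(1/\alpha)$ [ARR25, Theorem 3.1]. Moreover, by [Ora26, Theorem 5],

$$\inf_\tau\ \sup_{e^{-2R}\le|\theta_*|\le e^{-R}}\frac{\omega_*\mathbb E[\tau]}{\ln(1/\alpha)+\ln\ln(1/|\theta_*|)}\longrightarrow1\qquad(\alpha\to0,\ R\to\infty),$$

where the infimum is over level-$\alpha$ tests.

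The need for $\frac12\ln\ln(1/\alpha)$ is classical in exponential families [Pol78, FT12]. Here is a short verification for nonrandomized tests, using the information decomposition of [Ora26]. Draw $U$ uniformly from $[1/4,1/2]$. Given $U$, let the $g_t\in\{-1,1\}$ be i.i.d. with mean $-U$, so that $\theta_*=U$. We may assume that $\mathbb E[\tau]<\infty$.

A path of length $t$ has probability $2^{-t}$ under the fair-coin null, so $\tau\ge n:=\lceil\log_2(1/\alpha)\rceil$. By Wald's identity and the chain rule, $\mathbb E[\omega_*\tau]$ is the sum of $I(U;g_1,\dots,g_\tau)$ and the KL divergence of the averaged law of the stopped data from its null law. That divergence is at least $\ln(1/\alpha)$, by data processing. The first $n$ observations estimate $U$ with mean squared error at most $1/n$, so the mutual information is at least $\ln\frac14-\frac12\ln\frac{2\pi e}n$. Hence some alternative with $\theta_*\in[1/4,1/2]$ has

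$$\omega_*\mathbb E[\tau]\ge\ln\frac1\alpha+\frac12\ln\ln\frac1\alpha-3.$$

## 4 Conclusion

Every mixture of constant bets can be matched within a factor $1-\varepsilon$ using constant memory and constant work per round. For the standard priors the updates are in closed form. This removes the growth and boundedness assumptions from the guarantee of [CW25] and makes its leading coefficients optimal.

Our costs are counted in exact real arithmetic, and they are far larger than those of FTRL+Barrier. This is especially so for the closed-form treatment of Robbins's singularity, where $\Omega(\rho)$ decays very slowly. A version with small constants, and an extension to vector-valued bets, remain open.

## Appendix A: Proof of Lemma 4

Move $\zeta$ to $0$ and normalize as in Section 3.1. A rescaled gauge is again a gauge. Let $\mu$ have density $e^{-Hu^2/2}w(|u|)/|u|$ on $J$. For large $H$ and $\rho\le H^{-1/2}$, we have $\nu_{0,\rho}\le\sqrt e\,\mu$. It therefore suffices to prove

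$$\operatorname{price}(\mu)\le C\,\Omega(32r_0),$$

since the right side tends to $0$ as $H\to\infty$.

By Lemma 2, only times $t<T$ in one run matter. Let $k$ be the stage of round $t+1$, and put

$$s=1/h_t,\qquad Y=\sqrt{\xi_t^2+s},\qquad Z=Y/\sqrt s\ge1,\qquad w_k=w\big(\max_{u\in I_k}|u|\big).$$

The numbers $w_k$ are nonincreasing, and $Y\le5r_0$.

**Bounding the mixture.** We claim that

$$\int F_t\,d\mu\le C\,\Omega(r_0)(1+N_t)+C\,\frac{w_kN_t}{\sqrt H\,Y}.\tag{5}$$

The left side equals $\int_JG_t(u)w(|u|)\,du/|u|$. Outside $I_k$, Lemma 1(c) bounds the contribution by $2\Omega(r_0)N_t/H$. Inside $I_k$, we use $G_t\le e^\delta\tilde G_t$.

For $|u|\le s/Y$ we have $h_t|u\xi_t|\le1$, so $\tilde G_t(u)\le e\,\tilde G_t(0)$. Since $G_t(0)=1$, Lemma 1 gives $\tilde G_t(0)\le e^\delta+N_t/H$. This region contributes at most $C\Omega(r_0)(1+N_t)$.

With $z=\xi_t/\sqrt s$, the rest of $I_k\cap J$ contributes at most

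$$e^\delta w_kP_t\int_{|y|\ge1/Z}e^{-(y-z)^2/2}\,\frac{dy}{|y|}.$$

The part of this integral with $|y|\ge Z/2$ is at most $2\sqrt{2\pi}/Z$. On the remaining part, $|y-z|\ge Z/2-1$, so that part is at most $Z^2e^{-(Z/2-1)_+^2/2}\le C/Z$. Finally, $P_t/Z=N_t/(\sqrt H\,Y)$. This proves (5).

The first term of (5) is paid by the constant bet $0$ and the Newton bets. For the second we use a potential.

**The potential.** Define

$$\Psi(\xi,s)=(\xi^2+s)^{-1/2}+2s(\xi^2+s)^{-3/2},$$

so that $1/Y\le\Psi\le3/Y$. By homogeneity, $|\partial_\xi^i\partial_s^j\Psi|\le CY^{-1-i-2j}$ for $i+j\le3$ and $s\ge0$. Direct differentiation gives

$$\tfrac12\Psi_{\xi\xi}-\Psi_s=Y^{-3}\left(\frac{3\xi^2}{2Y^2}+\frac{15s\xi^2}{Y^4}-2\right)\le Y^{-3}\left(\frac{15}{Z^2}-\frac12\right).\tag{6}$$

With $b=b_{t+1}$, the next round changes $(\xi,s)$ by

$$\Delta\xi=\frac{bs}{1+b^2s}=bs+O(|b|^3s^2),\qquad\Delta s=-\frac{b^2s^2}{1+b^2s}=-b^2s^2+O(b^4s^3).$$

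Along this segment, $Y$ changes by at most a constant factor. Taylor's formula, with $|b|\le1$ and $s\le Y^2\le1$, gives

$$\Psi(\xi+\Delta\xi,s+\Delta s)=\Psi+bs\Psi_\xi+b^2s^2\left(\tfrac12\Psi_{\xi\xi}-\Psi_s+O(Y^{-2})\right).$$

For large $H$, the error $O(Y^{-2})$ is at most $Y^{-3}/4$. Combining this with (6) and $Y^{-3}\le s^{-3/2}$ yields

$$\Psi(\xi+\Delta\xi,s+\Delta s)\le\Psi+bs\Psi_\xi+15b^2\sqrt s\ \mathbf 1\{Z^2\le60\}.\tag{7}$$

**The bettor.** In round $t+1$, stake

$$X_t=w_kN_t\Psi(\xi_t,s)/\sqrt H$$

on the bet $\xi_t+s\Psi_\xi/\Psi$. This bet lies in $[-2,2]$, because $|s\Psi_\xi/\Psi|\le C\sqrt s$. Keep all other money in a reserve on the bet $0$, where its value does not change.

After the round, the stake is worth $w_kN_{t+1}(\Psi+bs\Psi_\xi)/\sqrt H$. We have $N_{t+1}\le2N_t$ and $w_{k+1}\le w_k$. So, by (7), the amount that must be drawn from the reserve to form $X_{t+1}$ is at most

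$$30\,w_k\,b^2s\,P_t\ \mathbf 1\{Z^2\le60\}.$$

If $Z^2\le60$, then $|\xi_t|\le8H_k^{-1/2}\le r_k$, so $0\in I_k$. It follows that $w_k\le w(8r_k)$ and $P_t\le e^{30}\tilde G_t(0)\le e^{30+\delta}$. By (2), the draws in stage $k$ sum to at most $Cw(8r_k)$.

Finally, $X_0=3w(4r_0)$, and monotonicity of $w$ gives

$$\sum_kw(8r_k)\le\Omega(32r_0)/\ln4.$$

With capital $C\Omega(32r_0)$, the reserve therefore never runs out. The wealth is then at least $X_t\ge w_kN_t/(\sqrt H\,Y)$ at every time $t<T$. Together with (5) and Lemma 2, this completes the proof. ∎

## Appendix B: Proof of Lemma 5

Use the coordinate $x=|u-\zeta|/\rho$. For small $\rho$ we have $[0,2]\subseteq\mathcal D$, and $\nu_{\zeta,\rho}$ becomes a measure $\mu$ on $(0,1]$. Every round is nonnegative at $0$ and at $2v$, so

$$|vf_t'/f_t(v)|\le1\qquad(0<v\le1).\tag{8}$$

We need the following property of products of rounds.

**Lemma 7.** *Let $F$ be a finite product of rounds, let $E(x)=F(x)e^{cx}$ with $c\in\mathbb R$, and let $v\in(0,1]$. If $d=vE'(v)/E(v)\ge-1$, then on $[0,v]$,*

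$$E(x)\le eE(v)\qquad\text{and}\qquad E(x)\le E(0)+33\,\frac xv\,E(v).$$

*If also $d\le0$, both bounds hold on $[0,1]$.*

*Proof.* Put $s=1-x/v\in[0,1]$ and $\beta_i=vf_i'/f_i(v)\in[-1,1]$. Then

$$\frac{E(x)}{E(v)}=e^{-ds}\,\Pi(s),\qquad\Pi(s)=\prod_i(1-s\beta_i)e^{s\beta_i}.$$

The $i$-th factor lies in $[0,e^{-s^2\beta_i^2/4}]$. This proves the first bound, and hence the second for $x\ge v/2$.

The derivative of the $i$-th factor is $-s\beta_i^2e^{s\beta_i}$. With $V=\sum_i\beta_i^2$ and $s\in[1/2,1]$, we get

$$|\Pi'(s)|\le e^{5/4}sVe^{-s^2V/4}\le11.$$

On the same range, $e^{-ds}$ and $|d|e^{-ds}$ are at most $e$. So $e^{-ds}\Pi(s)$ is Lipschitz there with constant $12e<33$. Comparing with $s=1$ proves the second bound for $x\le v/2$.

If $d\le0$, log-concavity gives $E(x)\le E(v)$ for $x\ge v$. ∎

**Scales.** Let $R$ be a sufficiently large absolute constant. The scales are $a\in\{1,R^{-1},R^{-2},\dots\}$, with neighbors $a_-=a/R$ and $a_+=Ra$. When $a=1$, omit the bet at $a_+$ below. We use weights $\gamma(a)$ with three properties:

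1. $\gamma(a)\ge\int\min\{x/a,a/x\}^{1/2}\,\mu(dx)$.
2. Weights at neighboring scales differ by a factor of at most $\sqrt R$.
3. The restriction of $\mu$ to $[a_-,a_+]$ can be covered with capital $2\sqrt R\,\gamma(a)$, at a cost independent of $a$.

With queries, let $\gamma(a)$ equal the integral in property 1. Property 2 is immediate, and $\mu([a_-,a_+])\le\sqrt R\,\gamma(a)$. Property 3 follows from Lemma 3(a) after rescaling by $a$. The lemma is applied to $[1/R,R]\subset[0,2R]$ if $a<1$, and to $[1/R,1]\subset[0,2]$ if $a=1$. Summing two geometric series gives $\sum_a\gamma(a)\le4|\mu|$.

For a regular prior, $\mu$ has density at most $w(\rho x)/x$. Take $\gamma(a)=6w(\rho a)$. Properties 1 and 2 follow from the two monotonicity conditions on a gauge. On $[a_-,a_+]\cap(0,1]$ the density is at most $R^{1/4}w(\rho a)/x$. By Lemma 3(b), the measure $dx/x$ on this interval is covered with capital $3\ln R$ by a rescaled copy of one of two fixed bettors. This gives property 3 without queries. Also $\sum_a\gamma(a)\le6\Omega(R\rho)/\ln R$, which tends to $0$ with $\rho$.

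In both cases it remains to cover $\mu$ with capital $C\big(|\mu|+\sum_a\gamma(a)\big)$. Since $\mu\le e\cdot e^{-x}\mu$, it is enough to cover $e^{-x}\mu$.

**Epochs.** Define

$$U(a)=|\mu|+90R\sum_{j\ge1}\gamma(a/R^j).$$

At the start $S$ of each epoch, the bettor has a scale $a$ and numbers $0\le A\le B$ such that

$$F_S(x)e^{-x}\le(A+Bx/a)\,e^{-x/a}\ \text{ on }[0,1],\qquad W_S\ge A\,U(a)+RB\gamma(a).\tag{9}$$

Initially $a=A=B=1$, which requires capital of the stated size. At the start of the epoch, the bettor allocates:

- $A\,U(a_-)$ to the constant bet $0$;
- $y_-=R\gamma(a_-)(90A+e^2B/R)$ to the constant bet $a_-$;
- $y_+=B\gamma(a)$ to the constant bet $a_+$;
- $2\sqrt R\,B\gamma(a)$ to a fresh cover of $B\mu$ on $[a_-,a_+]$.

The total is at most $A\,U(a)+(e^2\sqrt R+1+2\sqrt R)B\gamma(a)$, which (9) allows for large $R$. Any surplus goes on the bet $0$.

Let $F$ be the product of the rounds of the current epoch. Put $E(x)=F(x)e^{-x/a}$ and $d(v)=vE'(v)/E(v)$. Initially $d(a_-)=-1/R$ and $d(a_+)=-R$. The epoch ends when $d(v)\in[-2,-1]$ for some $v\in\{a_-,a_+\}$, and such a $v$ becomes the new scale. By (8), each round changes $d(v)$ by at most $1$. So before the epoch ends,

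$$d(a_-)>-1,\qquad d(a_+)<-2.$$

**Covering within an epoch.** By (9), it suffices to hold $\int(A+Bx/a)E(x)\,\mu(dx)$. We split this integral into three parts.

On $(0,a_-]$, Lemma 7 bounds the integrand by

$$AF(0)+(33A+eB/R)\,\frac x{a_-}\,F(a_-).$$

By property 1, this part is at most $AF(0)|\mu|+y_-F(a_-)$. The first two accounts hold at least this amount.

On $[a_-,a_+]$, the integrand is at most $BF(x)$, because $(1+z)e^{-z}\le1$. The fourth account covers it.

For $x=za_+$ with $z\ge1$, log-concavity gives $E(x)\le F(a_+)e^{-R}e^{-2(z-1)}$. Since $ze^{-2(z-1)}\le z^{-1/2}$, the integrand is at most $2BRe^{-R}F(a_+)z^{-1/2}$. By properties 1 and 2, this part is at most

$$2R^{3/2}e^{-R}B\gamma(a)F(a_+)\le y_+F(a_+),$$

which the third account holds.

**Passing to the next epoch.** Suppose the epoch ends at $v$. Apply Lemma 7 to $E(x)e^{x/v}$, for which $d=d(v)+1\in[-1,0]$. Since $33e<90$, we obtain on $[0,1]$

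$$(A+Bx/a)E(x)\le(A'+B'x/v)\,e^{-x/v},$$

where

$$A'=AF(0),\qquad B'=(90A+e^2Bv/a)\,E(v).$$

The same lemma gives $F(0)\le e^2E(v)$, so $A'\le B'$. This is the first half of (9) for the new epoch.

For the second half, the account at $0$ now holds at least $A'U(a_-)$. If $v=a_-$, the second account holds $y_-F(a_-)\ge RB'\gamma(a_-)$, as required. If $v=a_+$, the amount still needed is

$$90RA'\big(\gamma(a)+\gamma(a_-)\big)+RB'\gamma(a_+)\le181R^{3/2}(90+e^2R)\,e^{-R}\,B\gamma(a)F(a_+).$$

For large $R$ this is at most $y_+F(a_+)$, which the third account holds. So (9) is preserved, and the bettor covers $e^{-x}\mu$ at all times.

The program stores $a$, $A$, $B$, $U(a)$, $F(0)$, $F(a_\pm)$, $d(a_\pm)$, the account balances, and the state of one cover from property 3. The value $U(1)$ is a built-in constant, and $U$ changes by one term when the scale changes. Hence the memory and the number of operations per round are bounded. ∎

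## Appendix C: Proof of Lemma 6

Let

$$\beta_s=\frac{\lambda y_s}{1+\lambda y_s}\in\left[-\frac\lambda{1-\lambda},1\right),\qquad S=\sum_s\beta_s,\qquad\phi(x)=x-\ln(1+x)=x^2\int_0^1\frac{r\,dr}{1+rx}.$$

For $u=\lambda(1+z)\in(0,1)$ we have

$$L(u)=A+zS-\sum_s\phi(z\beta_s),\qquad\sum_s\phi(-\beta_s)=A-S.$$

On $[-\lambda/(1-\lambda),1]$, the function $x\mapsto(1-x)/(1+zx)$ has a positive denominator and is decreasing. Its maximum is $1/(1-u)$. The integral formula for $\phi$ thus gives $\phi(z\beta_s)\le c\,\phi(-\beta_s)$ with $c=z^2/(1-u)$. Therefore

$$L(u)\ge(1-c)A+(z+c)S.$$

If $z\ge0$, then $z+c\ge0$. If $z\le0$, then $|z|=1-u/\lambda\le1-u$, so $z+c\le0$. Hence, on one side of $\lambda$, determined by the sign of $S$,

$$L(u)\ge\left(1-\frac{z^2}{1-u}\right)A.\tag{10}$$

Put $q=\sqrt{1-\lambda}$, $q'=\sqrt{1-u}$ and $d=\lambda/(3\sqrt A)$. Note that $q+d<1$. We find an interval of values of $q'$, of length $d$, on which $L(u)\ge A-1$ and $|z|\le1/2$.

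If $q\ge2d$, take $|q'-q|\le d$ on the side where (10) holds. There $q\le2q'$, so $|u-\lambda|\le3q'd$ and $|z|\le q'/\sqrt A\le1/2$. Then (10) gives $L(u)\ge A-1$.

If $q<2d$, take $q'\in[q,q+d]$. Then $0\le\lambda-u\le5d^2\le\lambda/A$. Concavity and $L(0)=0$ give $L(u)\ge(u/\lambda)A\ge A-1$.

In both cases $\lambda/2\le u\le3\lambda/2$ on the interval, and $|du|/\sqrt{1-u}=2|dq'|$. Its mass under $p_\star$ is therefore at least

$$2d\cdot\frac{w_\star(\lambda/2)}{3\lambda/2}=\frac{4\,w_\star(\lambda/2)}{9\sqrt A}.$$

Multiplying by $e^{A-1}$ proves the lemma. ∎
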